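# A note on uniform ergodicity of Gibbs sampling for Dirichlet process mixtures with bounded kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrone, Roberts and Rosenthal proved by coupling that two systematic scan Gibbs samplers for Dirichlet process mixtures are uniformly ergodic, with an explicit rate, when the kernel is bounded. We give a proof that uses a single chain. If the starting values are deleted from the formula for one sweep, what remains dominates a multiple of the posterior itself. This gives their bound for both samplers, under their assumptions, in the stronger separation distance.

*Key words and phrases:* Dirichlet process, Gibbs sampler, Pólya urn, uniform ergodicity.

## 1 Introduction.

Posterior distributions in Dirichlet process mixture models are often simulated with the Gibbs sampler of Escobar (1994), or with its modification by MacEachern (1994) and Bush and MacEachern (1996). Petrone, Roberts and Rosenthal (1998), henceforth PRR, showed that for a bounded kernel and $n$ observations, $k$ systematic sweeps of either sampler bring the chain within $(1-q^n)^k$ of the posterior $\pi$ in total variation. Here $q$ is an explicit lower bound on the probability of drawing a fresh value.

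PRR construct two chains jointly and wait for a sweep in which both draw the same $n$ fresh values. Equivalently, one can minorize a sweep by the product law of the fresh values and apply Doeblin's theorem (Roberts and Rosenthal, 2004, Theorem 8). These are the simplest earlier arguments we know. In both, the minorizing measure differs from $\pi$, so the chain has to be compared with a stationary copy. Mukhopadhyay and Bhattacharya (2011) use a minorization for related mixture samplers on compact parameter spaces.

In this note we observe that the comparison is unnecessary. The posterior is a product of $n$ urns, the $i$-th containing the values that precede $\theta_i$. A sweep is the same product, normalized, with some starting values added to the urns. Removing those values gives $P\ge q^n\pi$, and a one-line induction finishes the proof. The bound for the second sampler is then immediate.

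Minorization by the target is a known device. It is used for the independence sampler (Mengersen and Tweedie, 1996) and for particle Gibbs (Lindsten, Douc and Moulines, 2015; Andrieu, Lee and Vihola, 2018). The last paper is closest in spirit, since it too discards the terms that involve the current state. The product form of the posterior underlies the sequential imputation of Liu (1996), and the induction is standard (cf. Aldous and Diaconis, 1987). What we have not found elsewhere is the factor-by-factor comparison of a sweep with this product.

We describe the chains in Section 2. In Section 3 we prove all three theorems of PRR, keeping their numbering; Theorem 2 concerns the random scan with a constant kernel and has a separate short proof. Section 4 gives examples.

## 2 The Markov chains.

Let $G$ be a Dirichlet process with parameter $MG_0$, where $M>0$ and $G_0$ is a probability measure on a Borel subset $\Theta$ of a Euclidean space. Given $G$, the parameters $\theta_1,\dots,\theta_n$ are i.i.d. with law $G$. Given the parameters, the observations are independent with densities $f(\cdot\mid\theta_i)$. Fix the data $x_1,\dots,x_n$, let $\pi$ be the posterior law of $\theta=(\theta_1,\dots,\theta_n)$, and put $f_0(x)=\int f(x\mid t)\,G_0(dt)$. We assume throughout that

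$$m=\min_i f_0(x_i)>0,\qquad f(x_i\mid t)\le J\quad\text{for all } i \text{ and } t. \tag{1}$$

The first condition is needed for $\pi$ to exist.

The only outside result we use is the urn description of the prior (Blackwell and MacQueen, 1973): the $\theta_i$ are exchangeable, and given $\theta_{<i}=(\theta_1,\dots,\theta_{i-1})$, the law of $\theta_i$ is $(MG_0+\sum_{j<i}\delta_{\theta_j})/(M+i-1)$.

For a possibly empty list $s=(s_1,\dots,s_r)$ of points of $\Theta$, define a measure $U_i(\cdot\mid s)$, with total mass $u_i(s)$, by

$$U_i(dt\mid s)=\frac{f(x_i\mid t)}{Mf_0(x_i)}\Big(MG_0+\sum_{l}\delta_{s_l}\Big)(dt),\qquad u_i(s)=1+\sum_l\frac{f(x_i\mid s_l)}{Mf_0(x_i)} .$$

Bayes' formula then reads

$$\prod_{i=1}^n U_i(d\theta_i\mid\theta_{<i})=C\,\pi(d\theta), \tag{2}$$

where $C$ is the total mass of the left side. In such products $\theta_n$ is integrated first and $\theta_1$ last.

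**Algorithm A.** Coordinate $i$ is updated by a draw from $U_i(\cdot\mid\theta_{-i})/u_i(\theta_{-i})$, where $\theta_{-i}$ lists the other coordinates. Thus it copies $\theta_j$ with weight $f(x_i\mid\theta_j)$, or takes a fresh value with weight $Mf_0(x_i)$. The fresh value has law $f(x_i\mid t)G_0(dt)/f_0(x_i)$. A step of the *systematic scan* is a sweep through $i=1,\dots,n$. A step of the *random scan* updates one uniformly chosen coordinate.

By exchangeability, (2) holds with the indices in any order. Putting $i$ last shows that the update draws from the conditional law of $\theta_i$ given $\theta_{-i}$ under $\pi$. Hence every update preserves $\pi$.

**Algorithm B.** Here $G_0$ is assumed to have no atoms (PRR assume that it has a density). Indices with equal values form a *cluster*. An iteration has two stages.

First, each index $i=1,\dots,n$ in turn is removed and reallocated. It joins a cluster of size $r$ and value $t$ with weight $rf(x_i\mid t)$, or opens a new cluster with weight $Mf_0(x_i)$. A new cluster receives a fresh value at once, since the later weights depend on it. (This is implicit in PRR and explicit in Neal, 2000, Algorithm 2.) In terms of $\theta$, this stage is exactly a sweep of algorithm A.

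Second, the value of each cluster $I$ is redrawn independently from the law proportional to $\prod_{\ell\in I}f(x_\ell\mid t)\,G_0(dt)$; if that measure vanishes, the value is kept. Call this transition kernel $Q$. On expanding (2), we see that the restriction of $\pi$ to a given partition into clusters is a constant times the product of these measures. So $Q$ draws from $\pi$ conditionally on the partition, and $\pi Q=\pi$.

## 3 Results.

We write $\mu\ge\nu$ if $\mu(A)\ge\nu(A)$ for all measurable $A$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Set

$$q=\frac{Mm}{Mm+(n-1)J}.$$

**Theorem 1** *Assume (1), and let $P$ be the transition kernel of algorithm A with systematic scan. Then for every initial distribution $\mu_0$ and every $k\ge1$,*

$$\mu_0P^k\ \ge\ \big(1-(1-q^n)^k\big)\,\pi,\qquad\text{and hence}\qquad \|\mu_0P^k-\pi\|\le(1-q^n)^k. \tag{3}$$

**Proof.** By (1), we have $1\le u_i(s)\le 1/q$ for lists of length at most $n-1$. In particular $C\ge1$. Shortening a list decreases $U_i$, so a sweep started from any $\eta\in\Theta^n$ satisfies

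$$P(\eta,d\theta)=\prod_{i=1}^n\frac{U_i(d\theta_i\mid\theta_{<i},\eta_{>i})}{u_i(\theta_{<i},\eta_{>i})}\ \ge\ q^n\prod_{i=1}^nU_i(d\theta_i\mid\theta_{<i})\ \ge\ q^n\,\pi(d\theta). \tag{4}$$

If a probability measure $\mu$ satisfies $\mu\ge c\pi$, then

$$\mu P=c\pi+(\mu-c\pi)P\ \ge\ \big(c+(1-c)q^n\big)\pi .$$

Each sweep thus multiplies $1-c$ by $1-q^n$, and starting from $c=0$ gives (3). $\diamond$

**Remark.** The first inequality in (3) is the bound in separation distance. It implies the second because $\pi(A)-\mu_0P^k(A)\le(1-q^n)^k$ both for $A$ and for its complement.

If we retain the factor $C$ in (4), and bound each $u_i$ using $f_0(x_i)$ in place of $m$, the same proof gives (3) with $q^n$ replaced by

$$\varepsilon=C\prod_{i=1}^n\frac{Mf_0(x_i)}{Mf_0(x_i)+(n-1)J}\ \ge\ q^n. \tag{5}$$

Also, (4) holds for a sweep in any order. So $n$ steps of the random scan dominate $n!\,(q/n)^n\pi$, and that chain is uniformly ergodic as well.

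For a constant kernel, PRR obtain a much better random scan bound by computing the drift of the number of disagreements between two chains. It is enough to follow one coordinate, in the manner of the lines of descent of population genetics (Griffiths, 1980). The chain in this case is a Moran model; see Khare and Zhou (2009) for rates of convergence of such models.

**Theorem 2** *Suppose that $f(x_i\mid t)=J>0$ for all $i$ and $t$, and let $P$ be the transition kernel of algorithm A with random scan. Then for every $\mu_0$ and every $k\ge1$,*

$$\|\mu_0P^k-\pi\|\le n\,(1-q/n)^k .$$

**Proof.** The chosen coordinate takes a fresh value from $G_0$ with probability $q$, and otherwise copies a uniformly chosen other coordinate. None of these choices depends on the state.

Mark every coordinate at time $0$. Let fresh values be unmarked, and let a copy be marked exactly when its source is. By symmetry, all coordinates have the same probability $p_k$ of being marked at time $k$, and

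$$p_{k+1}=\Big(1-\frac1n\Big)p_k+\frac{1-q}{n}\,p_k=\Big(1-\frac qn\Big)p_k .$$

So outside an event of probability at most $n(1-q/n)^k$, determined by the random choices alone, the state at time $k$ does not depend on the initial state. This bounds $\|\mu_0P^k-\pi P^k\|$, and $\pi P^k=\pi$. $\diamond$

Algorithm B needs no new estimate, because a lower bound by $\pi$ survives any move that preserves $\pi$.

**Theorem 3** *Assume (1) and that $G_0$ has no atoms. Then (3) holds for algorithm B, for every $\mu_0$ and every $k\ge1$. It also holds with $\varepsilon$ in place of $q^n$.*

**Proof.** The transition kernel is $PQ$, with $P$ as in Theorem 1. It preserves $\pi$, and $PQ(\eta,\cdot)\ge\varepsilon\,\pi Q=\varepsilon\pi\ge q^n\pi$. The induction in the proof of Theorem 1 applies unchanged. $\diamond$

## 4 Examples.

The examples compare $\varepsilon$ with $q^n$, for fixed $M$ and $G_0$; they are not needed for the proofs above. Since $m\le J$, we always have $q^n\le (M/(M+n-1))^n=e^{-n\log n+O(n)}$.

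To bound $\varepsilon$ below, keep only the $(n-1)!$ terms of (2) in which every coordinate after the first is a copy. Using $f_0(x_i)\le J$, $n!\ge n^ne^{-n}$ and $(M+n)^n\le n^ne^M$, we get

$$\varepsilon\ \ge\ \frac{M\,(n-1)!}{(M+n-1)^n}\,L\ \ge\ \frac Mn\,e^{-M-n}L,\qquad L=\int\prod_{i=1}^n\frac{f(x_i\mid t)}{J}\,G_0(dt). \tag{6}$$

**(a) Binomial mixtures.** Let each observation be binomial with at most $l$ trials and success probability $\theta_i$, and take $J=1$. Then $L\ge 4^{-ln}\,G_0([\frac14,\frac34])$. If $l$ is fixed and $G_0$ gives this interval positive mass, then $\varepsilon\ge e^{-O(n)}$, uniformly in the data.

**(b) Gaussian location mixtures.** Let the kernel be the $N(t,1)$ density, let $J$ be its maximum, and let $G_0=N(0,1)$. Jensen's inequality gives $L\ge\exp\{-\frac12\sum_i(x_i^2+1)\}$. So $\varepsilon\ge e^{-O(n)}$ whenever $\sum_ix_i^2=O(n)$.

**(c) A constant kernel.** Take $f(x_i\mid t)=J$ and $G_0$ without atoms, and let $P$ be as in Theorem 1. Every denominator in (4) equals $1/q$, so the only loss in $P(\eta,\cdot)\ge\varepsilon\pi$ comes from the deleted terms. These are carried by vectors containing some $\eta_j$, which form a $\pi$-null set. Hence $\|P(\eta,\cdot)-\pi\|=1-\varepsilon$ for every $\eta$, and the improved bound is attained at $k=1$.

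## 5 Final remarks.

The argument of PRR is already short, so we state what has been saved. The proofs of Theorems 1 and 3 need no second chain, joint construction, coupling inequality or contraction theorem. They only compare nonnegative measures, and one inequality serves both algorithms. In exchange we use the urn formula (2), whereas the coupling uses $\pi$ only through its invariance. But (2) is also what proves that invariance, so it adds no new ingredient.

Although $\varepsilon$ is much larger than $q^n$ in examples (a) and (b), the resulting bounds on the number of sweeps are still exponential in $n$. We do not settle the question, raised by PRR, of bounds small enough for practical use with a general bounded kernel.
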